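# Observability of Linear Systems with Quadratic Output and Unmeasured White-Noise Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the state of a controllable linear system can be recovered from one exactly measured quadratic output when the input is an unmeasured white noise of known intensity. With one input, the state is determined up to sign if and only if there are no invariant zeros. With several inputs, we impose a relative degree assumption that covers definite outputs and single-range navigation. A rank test on a Jordan algebra is then necessary and sufficient for recovery, in arbitrarily short time, up to finitely many candidates. Under the same assumption, invariant zeros and continuous linear symmetries are the only obstructions if there are at most 7 inputs or at most 23 states. A lossless system with 8 inputs and 24 states shows that both bounds are sharp. For almost every system with fewer inputs than states, the scalar output determines the state trajectory and all the inputs up to one common sign.

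## 1. Introduction

Whether the state of a nonlinear system can be estimated depends on the input that drives it. For linear dynamics with a quadratic output, Theodosis et al. (2021) append finitely many quadratic forms to the state and obtain a Kalman-type observer for smooth, persistently exciting inputs. Berkane et al. (2023) extend the construction to arbitrary state matrices and several outputs, and Berkane (2026) gives exact excitation conditions for the augmented model of range-based navigation. In all these works the input enters the augmented state matrix, so it has to be measured.

For linear outputs, the effect of an unmeasured input is classical. Exact reconstruction requires at least as many outputs as inputs (Hautus, 1983), and this remains true when the input is known to be a white noise (Kwakernaak and Sivan, 1972). Van Handel (2009) characterizes perfect nonlinear filtering abstractly, with explicit tests for finite-state and linear models.

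In this paper we ask whether the excitation of a system with quadratic output needs to be known at all. We consider

$$dx=Ax\,dt+B\,dw,\qquad y=\tfrac12x^\top Cx,$$

where $w$ is an unmeasured Brownian motion and $y$ is measured exactly. First, we augment the output with the polynomials of the state that its quadratic variations reveal. Then we determine when these leave only finitely many candidates for the state. The answer is explicit for controllable single-input systems (Proposition 2) and for controllable multi-input systems with a uniform relative degree (Proposition 3). In the latter class, the two evident obstructions, zeros and symmetries, are the only ones up to seven inputs (Proposition 4). A third one, due to Clifford algebras, appears with eight. A finite but less explicit test covers the remaining systems (Proposition 6).

Several of our tools come from earlier work. Differentiating noise-free outputs goes back to Bryson and Johansen (1965). The role of the quadratic variation in filtering was studied by Joannides and LeGland (1997) and Crisan et al. (2009). Closest to our setting, Yor (1979) and Auerhan and Lépingle (1981) used iterated brackets to describe the filtrations of quadratic martingales of Brownian motion. Their argument settles the case $A=0$, $B=I$, and is the first step of Lemma 4. The link between quadratic forms, Jordan algebras and level sets that are not group orbits is taken from Radeschi (2014) and Mendes and Radeschi (2020). What is new here is the treatment of the states that the noise reaches only through the dynamics, for which the controllability Gramian supplies the missing Euclidean structure.

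## 2. Preliminaries

### 2.1 Notations

We write $Df$ for a Jacobian, $M^+$ for a pseudoinverse, and $\operatorname{Sym}(V)$ for the symmetric operators on $V$. Linear forms are identified with row vectors. For a space of matrices $\mathcal J$, we put $\mathcal Jz=\{Xz:X\in\mathcal J\}$. For smooth functions, let

$$\mathcal Lf=Df\,Ax+\tfrac12\operatorname{tr}(B^\top D^2f\,B),\qquad \Gamma(f,g)=Df\,BB^\top Dg^\top .$$

For a vector function $f$, the operator $\mathcal L$ acts componentwise and $\Gamma_f:=\Gamma(f,f)$ is a matrix.

### 2.2 Zeros, changes of drift and Jordan algebras

Let $B\in\mathbb R^{n\times p}$ have rank $p$. The triple $(A,B,C)$ has *no invariant zeros* if

$$\operatorname{rank}\begin{bmatrix}sI-A&B\\ C&0\end{bmatrix}=n+p\qquad\text{for all }s\in\mathbb C .$$

Equivalently (Trentelman et al., 2001, Ch. 7), the only subspace $\mathcal V$ with

$$C\mathcal V=0,\qquad A\mathcal V\subset\mathcal V+\operatorname{Im}B\tag{1}$$

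is $\mathcal V=0$. Every subspace satisfying (1) is invariant under some $A+BM$.

**Theorem 1** (Girsanov; Karatzas and Shreve, 1991, Sec. 3.5). *Fix $T>0$. Consider the solutions of $dx=(A+BM)x\,dt+B\,dw$ on $[0,T]$, where $M$ is any constant matrix and $x(0)$ is independent of $w$ with any positive density. Their laws all have the same null sets.*

A *Clifford system* is a family of symmetric matrices $\gamma_1,\dots,\gamma_m$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$.

**Theorem 2** (Jordan et al., 1934; in this form, Mendes and Radeschi, 2020, proof of Theorem B). *Let $\mathcal J\subset\operatorname{Sym}(\mathbb R^d)$ be a linear space that contains $I$ and is closed under squaring. There is an orthogonal decomposition $\mathbb R^d=\bigoplus V_a$ with $\mathcal J=\bigoplus\mathcal J_a$, where each $\mathcal J_a\subset\operatorname{Sym}(V_a)$ is either*

- *(H) the Hermitian $r\times r$ matrices over $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$, acting diagonally on $V_a\cong(\mathbb K^r)^l$, or*
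- *(C) the span of the identity and a Clifford system with $m\ge2$.*

We also use the table of real Clifford algebras (Lawson and Michelsohn, 1989, Ch. I):

- The case $m=2$ is of type (H).
- For $3\le m\le7$, every irreducible module has a complex structure commuting with the $\gamma_i$.
- For $m\ge8$, every nonzero module has dimension at least $2^{\lfloor m/2\rfloor}$, which is at least $16$ and exceeds $m+1$.
- For $m=8$, there is a system that generates all real $16\times16$ matrices.

If no nonzero skew-symmetric matrix commutes with $\mathcal J$, the commutant of $\mathcal J$ consists of symmetric matrices, since it is closed under transposition. Its elements then have real spectrum, which excludes $\mathbb K\ne\mathbb R$, $l\ge2$ and $3\le m\le7$. In that case,

$$\text{each }\mathcal J_a\text{ equals }\operatorname{Sym}(V_a)\text{ or is of type (C) with }m\ge8.\tag{2}$$

## 3. Problem formulation

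Consider the system

$$dx=Ax\,dt+B\,dw,\qquad y=h(x):=\tfrac12x^\top Cx,\tag{3}$$

where $x\in\mathbb R^n$, $C=C^\top$, and $w$ is a standard Brownian motion in $\mathbb R^p$, $p\ge1$. The matrices are known, but $w$ is not. The initial state is independent of $w$ and has an everywhere positive density, whose choice is immaterial. Hence $x(t)$ has a density for every $t$. The following holds throughout.

**Assumption 1.** The pair $(A,B)$ is controllable and $\operatorname{rank}B=p$.

Since $(x,w)$ and $(-x,-w)$ give the same output, some ambiguity has to be allowed.

**Definition 1.** System (3) is *$N$-observable on $[0,T]$* if there are Borel maps $\xi_1,\dots,\xi_N$ of the path $y|_{[0,T]}$ such that $x(0)\in\{\xi_1(y),\dots,\xi_N(y)\}$ almost surely. It is *finitely observable* if, for every $T>0$, it is $N$-observable on $[0,T]$ for some $N$.

**Definition 2.** The *symmetry group* $\mathcal G$ consists of the invertible matrices $S$ such that, for some orthogonal $K$,

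$$S^\top CS=C,\qquad SB=BK,\qquad \operatorname{Im}(SA-AS)\subset\operatorname{Im}B .$$

This group is algebraic. It is therefore finite exactly when the linear equations $S^\top C+CS=0$, $SB=BK$, $K+K^\top=0$, $SA-AS=BM$ force $S=0$.

Recall the matrices $C_0=C$, $C_{i+1}=C_iA+A^\top C_i$ of Theodosis et al. (2021). Itô's formula gives

$$d\big(\tfrac12x^\top C_ix\big)=\tfrac12\big(x^\top C_{i+1}x+\operatorname{tr}B^\top C_iB\big)dt+x^\top C_iB\,dw .$$

The last term can no longer be used as a known coefficient times $x$. Its quadratic variation $\|B^\top C_ix\|^2dt$, however, is a new quadratic form of the state and does not involve the input.

## 4. State augmentation

Call a polynomial $f$ *available* if, for every compact time interval of positive length and every $t$ in it, $f(x(t))$ is almost surely a Borel function of the output on that interval. Available polynomials form an algebra that contains $h$. A vector or matrix is available if its entries are.

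**Lemma 1.**

- *(a) If $f,g$ are available, so is $\Gamma(f,g)$.*
- *(b) If $a_i,f_i$ are available and $\sum a_iDf_i\,B\equiv0$, then $\sum a_i\mathcal Lf_i$ is available.*
- *(c) If $f$ is a polynomial and both $g\not\equiv0$ and $fg$ are available, so is $f$.*

*Proof.* The covariation of $f(x)$ and $g(x)$ is $\int\Gamma(f,g)\,dt$. In (b), $\sum\int a_i\,df_i=\int\sum a_i\mathcal Lf_i\,dt$. On any subinterval, both quantities are limits in probability of finite sums built from available values. The integrands are continuous, so one-sided difference quotients recover them. For (c), $g(x(t))\neq0$ almost surely. ∎

**Lemma 2.** *Let $\ell\ne0$ be a linear form with $(\ell x)^2$ available. Let $\Lambda(\ell)$ be the space of linear forms $\lambda$ with $(\ell x)(\lambda x)$ available. Then the product of any two elements of $\Lambda(\ell)$ is available. If $\lambda\in\Lambda(\ell)$ and $\lambda B=0$, then $\lambda A\in\Lambda(\ell)$.*

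*Proof.* For the first claim, multiply two products with $\ell x$ and divide by $(\ell x)^2$. For the second, we may assume $\lambda\ne0$. Lemma 1(b) makes $(\lambda x)(\lambda Ax)$ available. Multiply it by $(\ell x)(\lambda x)$ and divide by $(\lambda x)^2$. ∎

The next lemma says that if the augmentation closes up before reaching dimension $n$, no other processing of the output can succeed. It is proved in Appendix A.

**Lemma 3.** *Let $g:\mathcal U\to\mathbb R^\rho$, $\rho<n$, be a smooth submersion on a nonempty open set. Suppose that $h$ and $\Gamma_g$ are smooth functions of $g$, that $\Gamma_g$ has constant rank, and that $\mathcal Lg=\beta(g)+Dg\,B\,\alpha(x)$ with $\alpha,\beta$ smooth. Then (3) is not finitely observable.*

We will twice need the following factorization. If a smooth matrix $M(x)$ has constant rank and $MM^\top$ is a smooth function of a submersion $g$, then locally

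$$M(x)=\sigma(g(x))\,O(x),\qquad OO^\top=I.\tag{4}$$

Indeed, take a smooth $\sigma$ of full column rank with $\sigma\sigma^\top=MM^\top$, and set $O=\sigma^+M$.

For several inputs, the augmentation becomes explicit under the following condition, which is in force for the rest of this section.

**Assumption 2.** There is $k\ge0$ such that $CA^iB=0$ for $i<k$ and $R:=(A^kB)^\top CA^kB$ is invertible.

It holds with $k=0$ whenever $C$ is definite, and with $k=1$ for a double integrator with a range measurement.

We pass to a Byrnes–Isidori normal form. Let $H=R^{-1}(A^kB)^\top C$. Then $HA^iB=0$ for $i<k$ and $HA^kB=I$, so the block matrix $[HA^{i+j}B]_{i,j=0}^k$ is invertible. Let $Z$ have full row rank and kernel $\operatorname{Im}[B,\dots,A^kB]$. Then

$$\eta_i=HA^ix\quad(0\le i\le k),\qquad z=Zx\in\mathbb R^d,\qquad d=n-(k+1)p,$$

are coordinates. Write $\eta=\eta_0$.

The matrix $ZA$ vanishes on $\ker H\cap\ker Z=\operatorname{Im}[B,\dots,A^{k-1}B]$, so $ZA=FZ+GH$ for some $F,G$. Also, $C-H^\top RH$ vanishes on $\ker Z$, so it equals $Z^\top QZ$ with $Q$ symmetric. Hence

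$$\begin{aligned}&\dot\eta_i=\eta_{i+1}\quad(i<k),\qquad d\eta_k=HA^{k+1}x\,dt+dw,\\&\dot z=Fz+G\eta,\qquad 2y=\eta^\top R\eta+z^\top Qz.\end{aligned}\tag{5}$$

The pair $(F,G)$ is controllable by the Hautus test. For orthogonal $K$ and $U$, we read from (5) that

$$KR=RK,\quad UQ=QU,\quad UF=FU,\quad UG=GK\quad\Longrightarrow\quad\operatorname{diag}(K,\dots,K,U)\in\mathcal G.\tag{6}$$

Let $P_j$ be the orthogonal projectors onto the eigenspaces of $R$, and define

$$G_j=GP_j,\qquad\Sigma_j=G_jG_j^\top,\qquad\mathcal E_j=\operatorname{Im}P_j\cap\ker G .$$

Then $\operatorname{Im}P_j$ is the orthogonal sum of $\operatorname{Im}G_j^\top$ and $\mathcal E_j$. Let $\mathcal J$ be the smallest linear space of symmetric matrices that contains $Q$ and is closed under

$$X\mapsto F^\top X+XF,\qquad X\mapsto X\Sigma_jX\quad\text{for all }j.\tag{7}$$

The first operation is the recursion that defines the $C_i$. The second is the contribution of the noise. After polarizing the second, $\mathcal J$ is found in at most $d(d+1)/2$ rounds of linear algebra.

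**Lemma 4.** *The forms $\|P_j\eta\|^2$, $z^\top Xz$ and $\eta^\top G_j^\top Xz$ are available for all $j$ and all $X\in\mathcal J$.*

*Proof.* Let $f$ be an available polynomial in $(\eta,z)$. By induction, for $i\le k$, the polynomial $\mathcal L^if$ is available, depends only on $(\eta_0,\dots,\eta_i,z)$, and satisfies $\nabla_{\eta_i}\mathcal L^if=\nabla_\eta f$. For two such polynomials,

$$\{f,g\}:=\nabla_\eta f^\top\nabla_\eta g=\Gamma(\mathcal L^kf,\mathcal L^kg)$$

is therefore available.

Now $\{h,h\}=\eta^\top R^2\eta$ and $\{h,\eta^\top R^i\eta\}=2\eta^\top R^{i+1}\eta$. Since $R$ is invertible, each $P_j$ is a combination of the powers $R^i$, $i\ge2$. This gives $\|P_j\eta\|^2$, and then $z^\top Qz$ by (5).

If $z^\top Xz$ is available, so is its derivative

$$f=z^\top(F^\top X+XF)z+2\textstyle\sum_jf_j,\qquad f_j:=\eta^\top G_j^\top Xz .$$

We have $\{f,\|P_j\eta\|^2\}=4f_j$ and $\{f_j,f_j\}=z^\top X\Sigma_jXz$. Thus the $f_j$ are available, and both operations (7) preserve availability. ∎

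The matrices $\Sigma_j$ have rank at most $p$, whereas $d$ may be large. Controllability makes up for this degeneracy.

**Lemma 5.** *Suppose $d\ge1$ and the matrices of $\mathcal J$ have no common nonzero null vector. After a linear change of $z$:*

- *(a) $\mathcal J$ is closed under squaring and contains $I$ and all $e^{Ft}\Sigma_je^{F^\top t}$;*
- *(b) $F=F_0+\Omega$, where $F_0$ lies in the associative algebra $\mathfrak A$ generated by $\mathcal J$, and $\Omega$ is skew-symmetric and commutes with $\mathcal J$.*

*Proof.* (a) Let $\mathcal M$ be the linear space of symmetric $\Sigma$ such that $X\Sigma X\in\mathcal J$ for all $X\in\mathcal J$. By (7), $\mathcal J$ is invariant under $X\mapsto X_t:=e^{F^\top t}Xe^{Ft}$ for all real $t$. Since

$$Xe^{Ft}\Sigma_je^{F^\top t}X=(X_t\Sigma_jX_t)_{-t},$$

the space $\mathcal M$ contains every $e^{Ft}\Sigma_je^{F^\top t}$. It therefore contains the Gramian $\int_0^1e^{Ft}GG^\top e^{F^\top t}dt>0$. Choose $z$ so that this Gramian is $I$. Then $\mathcal J$ is closed under squaring, hence under $XY+YX$ and under powers.

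The sum of the squares of a basis of $\mathcal J$ is positive definite, and $I$ is a polynomial in it without constant term. So $I\in\mathcal J$, and consequently $\mathcal M\subset\mathcal J$.

(b) Applying (7) to $I$ gives $F+F^\top\in\mathcal J$. Hence $F_-=(F-F^\top)/2$ satisfies $XF_--F_-X\in\mathcal J$ for all $X\in\mathcal J$. The orthogonal complement $\mathfrak A^\perp$ for the trace inner product is stable under transposition and under multiplication by $\mathfrak A$ on either side. Let $\Omega$ be the component of $F_-$ in $\mathfrak A^\perp$. It is skew-symmetric, and $X\Omega-\Omega X\in\mathfrak A\cap\mathfrak A^\perp=0$. ∎

## 5. Observability analysis

We begin with two obstructions that no length of observation can remove.

**Proposition 1.** *If (3) is $N$-observable on some $[0,T]$, then it has no invariant zeros and $|\mathcal G|\le N$.*

*Proof.* The relation $x(0)\in\{\xi_i(y)\}$ holds almost surely under all the laws in Theorem 1. For $S\in\mathcal G$, the process $Sx$ has one of these laws and the same output as $x$. Hence $Sx(0)\in\{\xi_i(y)\}$ almost surely. Distinct matrices $S$ give almost surely distinct points, so $|\mathcal G|\le N$.

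Let $\mathcal V$ satisfy (1), choose $M$ with $(A+BM)\mathcal V\subset\mathcal V$, and let $x$ have drift matrix $A+BM$. For $v\in\mathcal V$, the process $x(t)+e^{(A+BM)t}v$ again has one of these laws and the same output. So $x(0)+v\in\{\xi_i(y)\}$ almost surely. If $\mathcal V\ne0$, taking $N+1$ values of $v$ gives a contradiction. ∎

For one input, the converse holds without Assumption 2.

**Proposition 2.** *Let $p=1$. Then (3) is finitely observable if and only if it has no invariant zeros. In that case $xx^\top$ is available, so the state is determined up to sign.*

*Proof.* Necessity is Proposition 1. Suppose there are no invariant zeros, so that $C\ne0$. If $C_iB=0$ for all $i$, then $e^{A^\top t}Ce^{At}B\equiv0$, which contradicts controllability. Let $i$ be the first index with $\ell:=B^\top C_i\neq0$. By Lemma 1, $x^\top C_ix$ and then $(\ell x)^2$ are available.

Put $\Lambda=\Lambda(\ell)$. By Lemma 2, the first of the forms $\ell,\ell A,\dots$ that does not annihilate $B$ lies in $\Lambda$. So there is $\psi\in\Lambda$ with $\psi B=1$. Set $\Pi=I-B\psi$.

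Let $\mathcal Q$ be the space of symmetric $X$ with $x^\top Xx$ available. For $X\in\mathcal Q$, Lemma 1(a) makes $(B^\top Xx)(\psi x)$ available. Multiplying by $(\ell x)(\psi x)$ and dividing by $(\psi x)^2$ gives $B^\top X\in\Lambda$. Therefore

$$\hat X:=\Pi^\top X\Pi=X-\psi^\top B^\top X-XB\psi+(B^\top XB)\psi^\top\psi$$

belongs to $\mathcal Q$. Since $\hat XB=0$, so does $A^\top\hat X+\hat XA$.

Let $\mathcal V$ be the common kernel of the forms in $\Lambda$. If $\lambda\in\Lambda$, then $\lambda\Pi\in\Lambda$ annihilates $B$, so $\lambda\Pi A\in\Lambda$. Thus $\Pi A\mathcal V\subset\mathcal V$, which gives $A\mathcal V\subset\mathcal V+\operatorname{Im}B$.

For $v\in\mathcal V$ we have $\hat Xv=Xv$ and $\hat XAv=\hat X\Pi Av=X\Pi Av$. Hence

$$A^\top Xv=(A^\top\hat X+\hat XA)v-X\Pi Av .$$

The span of $\{Xv:X\in\mathcal Q,\ v\in\mathcal V\}$ is thus $A^\top$-invariant. It is also annihilated by $B^\top$, so it is zero by controllability. In particular $C\mathcal V=0$. By (1), $\mathcal V=0$, so $\Lambda$ contains every linear form. ∎

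Observe that the condition is the one required of the whole *vector* output $Cx$ in linear unknown-input theory. Our main result treats several inputs.

**Proposition 3.** *Under Assumption 2, the following are equivalent.*

- *(i) System (3) is finitely observable.*
- *(ii) $\dim\mathcal E_j\le1$ for all $j$, and $\mathcal Jz=\mathbb R^d$ for some $z$.*
- *(iii) There is a decomposition $\mathbb R^n=\mathcal X_1\oplus\dots\oplus\mathcal X_c$, $c\le p$, such that $\mathcal G$ consists of the $2^c$ maps acting as $\pm I$ on each summand, and $x_ax_a^\top$ is available for each component $x_a$ of $x$.*

*Proof.* (i)⇒(ii). If $\dim\mathcal E_j\ge2$, the rotations of $\mathcal E_j$ give infinitely many symmetries by (6) with $U=I$. This contradicts Proposition 1.

Suppose next that $\delta:=\max_z\dim\mathcal Jz<d$. We construct a map $g$ as in Lemma 3, shrinking open sets when needed. Choose $X_1,\dots,X_\delta\in\mathcal J$ and an open set on which the vectors $X_iz$ are independent. Let $\zeta_i=\frac12z^\top X_iz$. For $X\in\mathcal J$, the gradient of $z^\top Xz$ lies in the span of the $X_iz$, so $z^\top Xz$ is locally a smooth function of $\zeta$. By (7), so are $D\zeta\,Fz$ and $(D\zeta\,G_j)(D\zeta\,G_j)^\top$.

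On an open set where the ranks are constant, (4) gives $D\zeta\,G_j=\sigma_j(\zeta)O_j(z)$. The rows of $O_j$ are orthonormal and lie in $\operatorname{Im}P_j$. Complete them smoothly to an orthonormal basis of $\operatorname{Im}P_j$, and stack these bases into an orthogonal matrix $O(z)$. Then $ORO^\top$ is constant. Define

$$\theta_0=O(z)\eta,\qquad\theta_{i+1}=\mathcal L\theta_i\quad(i<k),\qquad g=(\zeta,\theta_0,\dots,\theta_k).$$

By induction, $\theta_i-O(z)\eta_i$ depends only on $(z,\eta_0,\dots,\eta_{i-1})$. So $g$ is a submersion of rank $n-d+\delta<n$. The only nonzero block of $Dg\,B$ is the last one, which equals $O(z)$, so $\Gamma_g$ is constant. Both $h$ and $\mathcal L\zeta$ are functions of $(\zeta,\theta_0)$. Lemma 3 now applies with $\alpha=O^\top\mathcal L\theta_k$, which contradicts (i).

(ii)⇒(iii). If $d\ge1$, a common null vector of $\mathcal J$ is orthogonal to $\mathcal Jz$, so Lemma 5 applies. If a skew-symmetric $\Omega'$ commutes with $\mathcal J$, then $\Omega'z\perp\mathcal Jz$. Since $\mathcal Jz=\mathbb R^d$ on a dense set, $\Omega'=0$. So (2) holds and $F\in\mathfrak A$. Type (C) with $m\ge8$ is impossible, since there $\dim\mathcal J_a=m+1<\dim V_a$. Therefore

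$$\mathcal J=\textstyle\bigoplus_a\operatorname{Sym}(V_a),\tag{8}$$

and $F$, $Q$ and the $\Sigma_j$ are block diagonal. If $d=0$, the sum is empty.

Let $Y_a=\sum_jG_j^\top V_a$. Because $G_jG_l^\top=\delta_{jl}\Sigma_j$ is block diagonal, $\mathbb R^p$ is the orthogonal sum of the $R$-invariant spaces $Y_a$ and $\mathcal E_j$, and $GY_a\subset V_a$. Controllability gives $Y_a\ne0$. As summands of $\mathbb R^n$, take the nonzero spaces among

$$\{\eta_0,\dots,\eta_k\in Y_a,\ z\in V_a\},\qquad\{\eta_0,\dots,\eta_k\in\mathcal E_j,\ z=0\}.$$

There are $c\le p$ of them, and their sign changes belong to $\mathcal G$ by (6).

Consider a summand of the first kind. Let $v$ and $u_j$ be the projections of $z$ and $G_j\eta$ onto $V_a$. By Lemma 4 and (8), $vv^\top$, $u_jv^\top+vu_j^\top$ and $u_j^\top v$ are available. The identity

$$\|v\|^2u_jv^\top=(u_jv^\top+vu_j^\top)vv^\top-(u_j^\top v)\,vv^\top$$

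shows that $u_jv^\top$ is available too. Let $\ell$ be an entry of $v$ that is not identically zero. Then $\Lambda(\ell)$ contains the entries of $v$ and of all $u_j$, hence the forms $e^\top\eta$ with $e\in Y_a$. By Lemma 2 it also contains every $e^\top\eta_i$. So $x_ax_a^\top$ is available.

For a summand of the second kind, let $e$ be a unit vector spanning $\mathcal E_j$. Then $(e^\top\eta)^2$ equals $\|P_j\eta\|^2$ minus the squared norms of the projections of $\eta$ onto the spaces $G_j^\top V_a$. It is therefore available, and Lemma 2 applies again.

The system is thus $2^c$-observable on every interval. Proposition 1 gives $|\mathcal G|\le2^c$, so $\mathcal G$ contains only the sign changes.

The implication (iii)⇒(i) is immediate. ∎

In particular, a finite ambiguity always consists of independent signs, and the least possible number of candidates is exactly $|\mathcal G|$. We can now decide when the necessary conditions of Proposition 1 are sufficient.

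**Proposition 4.** *Let Assumption 2 hold. Suppose that $n\le23$, or that every eigenvalue of $R$ has multiplicity at most $7$, as happens when $p\le7$. Then (3) is finitely observable if and only if it has no invariant zeros and $\mathcal G$ is finite.*

*Proof.* By Propositions 1 and 3, it suffices to derive (ii) from the two conditions. Finiteness of $\mathcal G$ gives $\dim\mathcal E_j\le1$ as before, so let $d\ge1$. The common kernel $\mathcal K$ of $\mathcal J$ lies in $\ker Q$ and is $F$-invariant by (7). The subspace $\{\eta_0=\dots=\eta_k=0,\ z\in\mathcal K\}$ then satisfies (1). So $\mathcal K=0$ and Lemma 5 applies.

We claim that a skew-symmetric $\Omega'$ commuting with $\mathcal J$ and with $F$ is zero. Let $U=e^{t\Omega'}$, which commutes with $Q$, $F$ and all $\Sigma_j$. Use the polar decomposition $G_j=\Sigma_j^{1/2}W_j$, in which $W_j$ maps $\operatorname{Im}G_j^\top$ isometrically onto $\operatorname{Im}\Sigma_j$. Define $K=W_j^\top UW_j$ on $\operatorname{Im}G_j^\top$ and $K=I$ on $\mathcal E_j$. Then $K$ is orthogonal, commutes with $R$, and satisfies $GK=UG$. By (6) we obtain a symmetry for every $t$, so $\Omega'=0$.

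The matrix $\Omega$ of Lemma 5 commutes with $F=F_0+\Omega$, so it vanishes by the claim. Hence $F\in\mathfrak A$. Every matrix commuting with $\mathcal J$ now commutes with $F$, and the claim yields (2).

Suppose some $\mathcal J_a$ is of type (C) with $m\ge8$, so that $\dim V_a\ge16$. Since $F$ is block diagonal and $(F,G)$ is controllable, some $\Sigma_j\in\mathcal J$ has a nonzero block $b_0I+\sum b_i\gamma_i$ on $V_a$. The matrix $\sum b_i\gamma_i$ has zero trace and its square is $(\sum b_i^2)I$. So the block has rank at least $\frac12\dim V_a\ge8$. This forces both $\operatorname{rank}P_j\ge8$ and $n\ge p+d\ge24$, contrary to the hypothesis.

Hence (8) holds, and $\mathcal Jz=\mathbb R^d$ whenever $z$ has a nonzero component in every $V_a$. ∎

Section 6 shows that the bounds $7$ and $23$ are sharp and that Assumption 2 cannot be dropped. For typical systems much more is true.

**Proposition 5.** *Let $1\le p<n$. For Lebesgue-almost every $(A,B,C)$ with $C$ symmetric, $xx^\top$ is available, and $y|_{[0,T]}$ almost surely determines $(x,w)|_{[0,T]}$ up to one common sign.*

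*Proof.* For almost every $(B,C)$, the matrices $C$ and $R=B^\top CB$ are invertible and $R$ has simple eigenvalues, with unit eigenvectors $e_j$. So $k=0$ and $Q$ is invertible. For fixed $(B,C)$, the map $A\mapsto(F,G)$ is linear and onto. Hence, for almost every $A$, Assumption 1 holds and all pairs $(F,Ge_j)$ are controllable. In particular, all $\mathcal E_j$ are zero.

By Lemma 5, $\mathcal J$ contains $v_tv_t^\top$, where $v_t=e^{Ft}Ge_1$. Taking symmetrized products, it contains $(v_s^\top v_t)(v_sv_t^\top+v_tv_s^\top)$. For small $s,t$ the scalar factor is nonzero, and the corresponding vectors $v_t$ span $\mathbb R^d$. So $\mathcal J=\operatorname{Sym}(\mathbb R^d)$, and the proof of Proposition 3 gives $c=1$.

Next, $x(t)=0$ only if $-x(0)$ lies on the curve $t\mapsto\int_0^te^{-As}B\,dw$, which is independent of $x(0)$. On $[s,s+\varepsilon]$, the increments of this curve are $e^{-As}B(w(t)-w(s))+O(\varepsilon)$. Since $w$ is $\frac13$-Hölder, the curve is covered by $O(1/\varepsilon)$ sets of volume $O(\varepsilon^{p/3+n-p})$, so its range is a null set. Almost surely, then, $x$ avoids the origin. By continuity, the path of $xx^\top$ determines that of $x$ up to one sign, and (3) gives $w$. ∎

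Two forms of robustness follow at once. By Girsanov's theorem, the reconstructions remain valid if an unknown bounded adapted input is added to the white noise.

Suppose instead that we observe only $Y(t)=\int_0^ty\,ds+\varepsilon w'(t)$, with $w'$ an independent Brownian motion. If $f$ is available and $f(x(T))$ is square integrable, then $f(x(T))$ is an $L^2$ limit of bounded continuous functions of finitely many values of $\int_0^ty\,ds$, $t\le T$. So its optimal mean-square filtering error tends to zero with $\varepsilon$; compare van Handel (2009, Lemma 3.2). We claim no rate.

Finally, we give a test that does not need Assumption 2. For a polynomial vector $f$ with $\nu$ entries, let $r$ be the maximal rank of $\Gamma_f$ and write $\det(sI-\Gamma_f)=s^{\nu-r}\chi(s)$. Let $f^\sharp$ list the entries of $f$, $\Gamma_f$ and $\chi(\Gamma_f)\mathcal Lf$.

**Proposition 6.** *Start from $f=h$, and replace $f$ by $f^\sharp$ as long as this increases the maximal rank of $Df$. This stops after at most $n$ steps, and (3) is finitely observable if and only if the final rank is $n$.*

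The proof is in Appendix B.

## 6. Examples

**Single-range navigation without an accelerometer.** Consider the vehicle of Theodosis et al. (2021), now with unmeasured acceleration:

$$\dot q=v,\qquad dv=\Sigma^{1/2}dw,\qquad y=\tfrac12\|q\|^2,\qquad q\in\mathbb R^p,\quad\Sigma>0 .$$

Here $k=1$, $R=\Sigma$ and $d=0$. By Proposition 3, the system is finitely observable exactly when $\Sigma$ has simple eigenvalues. Position and velocity are then known up to the $2^p$ sign changes of the principal axes.

The reconstruction is explicit. The covariation of $\dot y$ with the derivative of $\frac12q^\top\Sigma^iq$ has density $q^\top\Sigma^{i+1}q$, and a Vandermonde system returns the squared principal coordinates.

**Energy of a vibrating structure.** Let $\dot q=v$ and $dv=-(Qq+Mv)dt+dw$, with $Q>0$ and any damping matrix $M$. Let $y=\frac12\|v\|^2+\frac12q^\top Qq$. Then $R=G=I$, $F=0$ and $\mathcal J=\operatorname{span}\{Q^i:i\ge1\}$. The system is finitely observable exactly when the natural frequencies are distinct. In that case the total energy determines the state of each mode up to sign.

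**Eight inputs and twenty-four states.** Let $\gamma_1,\dots,\gamma_8$ be a Clifford system generating all real $16\times16$ matrices. Choose $G\in\mathbb R^{16\times8}$ with $GG^\top=\frac12(I+\gamma_1)$, and set

$$F=\tfrac12\sum_{i=1}^7\gamma_i\gamma_{i+1},\qquad A=\begin{bmatrix}0&-G^\top\\G&F\end{bmatrix},\qquad B=\begin{bmatrix}I_8\\0\end{bmatrix},\qquad C=I_{24}.$$

The matrix $A$ is skew-symmetric, so $C_1=0$ and the system belongs to the class of Theodosis et al. (2021). With $\gamma_0=\gamma_9=0$, we have

$$F^\top\gamma_j+\gamma_jF=\gamma_{j+1}-\gamma_{j-1}.\tag{9}$$

Thus $F$ and $GG^\top$ generate all $16\times16$ matrices. The reachable subspace of $(F,G)$ is nonzero and invariant under both, so Assumption 1 holds. Since $C=I$, Assumption 2 holds and there are no invariant zeros.

A symmetry is orthogonal and preserves $\operatorname{Im}B$, so it has the form $\operatorname{diag}(K,U)$ with $UF=FU$ and $UG=GK$. Then $U$ commutes with $F$ and $GG^\top$, which gives $\mathcal G=\{\pm I\}$.

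On the other hand, the span of $I,\gamma_1,\dots,\gamma_8$ contains $Q=I$ and $\Sigma_1=GG^\top$. It is closed under squaring, hence under $X\mapsto X\Sigma_1X$, and by (9) under both operations (7). So $\dim\mathcal Jz\le9<16$. The system is **not** finitely observable, although it has no zeros and no symmetry other than $\pm I$.

**Necessity of Assumption 2 in Proposition 4.** Let $\dot q=v$ and $dv=dw$ in $\mathbb R^2$, with $y=q_1v_2-q_2v_1+\frac12q_1^2$. Here $B^\top CB=0$ but $CB\ne0$. The matrix $C$ is invertible, so there are no invariant zeros. Definition 2 forces $S=\operatorname{diag}(K,K)$ with $\det K=1$ and $(Kq)_1=\pm q_1$, so $\mathcal G=\{\pm I\}$.

On $\{q\neq0\}$, however, the submersion $g=(\frac12\|q\|^2,\ q^\top v,\ y)$ satisfies $\Gamma_g=\operatorname{diag}(0,2g_1,2g_1)$ and $\mathcal Lg_1=g_2$. By Lemma 3, the system is not finitely observable.

## 7. Conclusion

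We showed that a white-noise input of known intensity can make a controllable linear system with quadratic output observable without being measured. For one input, invariant zeros are the only obstruction. Under a uniform relative degree, a rank test decides the question for any number of inputs, and it reduces to the absence of zeros and continuous symmetries up to the sharp bound of seven inputs. Open problems include a comparably explicit test for mixed relative degrees and convergence rates under sampling and measurement noise.

## Appendix A. Proof of Lemma 3

Shrink $\mathcal U$ so that:

- $g$ is part of a coordinate system and $\alpha$ is bounded;
- $Dg\,B=\sigma(g)O(x)$ as in (4);
- $\beta$, $\sigma$ and the function expressing $h$ through $g$ extend to Lipschitz functions on $\mathbb R^\rho$.

Let $\tau$ be the exit time of $x$ from $\mathcal U$, with $\tau=0$ if $x(0)\notin\mathcal U$. Choose $T>0$ with $\mathbb P(\tau>T)>0$.

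For $t<\tau$, put $O_t=O(x(t))$ and $\alpha_t=\alpha(x(t))$. Afterwards, let $\alpha_t=0$ and let $O_t$ be a fixed matrix with orthonormal rows. By the theorems of Girsanov and Lévy, there is an equivalent probability, with the same law for $x(0)$, under which

$$\tilde w(t)=\int_0^tO_s\,(dw+\alpha_s\,ds),\qquad t\le T,$$

is a Brownian motion independent of $x(0)$.

Up to time $\tau$ we have $dg=\beta(g)dt+\sigma(g)d\tilde w$. By strong existence and pathwise uniqueness, there is a Borel map $\Psi$ with

$$y|_{[0,T]}=\Psi(g(x(0)),\tilde w)\qquad\text{almost surely on }\{\tau>T\}.$$

Let $\xi$ be any Borel map of the output. For a fixed path $\omega$, the set

$$\{x\in\mathcal U:\ x=\xi(\Psi(g(x),\omega))\}$$

meets each fibre of $g$ at most once. Since $\rho<n$, it is a null set by Fubini's theorem. By independence, the event $\{\tau>T,\ x(0)=\xi(y)\}$ has probability zero. So finitely many maps $\xi$ cannot cover $\{\tau>T\}$. ∎

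## Appendix B. Proof of Proposition 6

Where $\Gamma_f$ has rank $r$, the matrix $\chi(\Gamma_f)$ is the nonzero number $\chi(0)$ times the orthogonal projector onto $\ker\Gamma_f=(\operatorname{Im}Df\,B)^\perp$. Hence $\chi(\Gamma_f)Df\,B\equiv0$. The entries of $\chi(\Gamma_f)$ are polynomials in those of $\Gamma_f$. By Lemma 1, $f^\sharp$ is available whenever $f$ is.

Let $f$ be the final vector and $\rho$ its maximal rank. If $\rho=n$, then $x(0)$ almost surely lies in the open set where $Df$ has rank $n$. On this set the fibres of $f$ are discrete and form a semialgebraic family, so their cardinality is bounded. Listing them in lexicographic order gives the maps $\xi_i$.

If $\rho<n$, take a small open set on which $Df$ and $Df^\sharp$ have rank $\rho$ and $\Gamma_f$ has rank $r$. Choose $\rho$ entries of $f$ that form a submersion $g$ there, and shrink the set so that $\Gamma_g$ has constant rank. By the constant rank theorem, all entries of $f^\sharp$, including $h$ and those of $\Gamma_f$, are smooth functions of $g$.

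A vector $v\in\ker\Gamma_g$, padded with zeros, gives a vector $\bar v\in\ker\Gamma_f$. Therefore

$$v^\top\mathcal Lg=\bar v^\top\chi(\Gamma_f)\mathcal Lf/\chi(0).$$

So the projection of $\mathcal Lg$ onto $\ker\Gamma_g$ is a smooth function $\beta(g)$. The remainder equals $Dg\,B\,\alpha$ with $\alpha=(Dg\,B)^+\mathcal Lg$, and Lemma 3 applies. ∎
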